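# Quantum Detector Tomography with Coherent States: Sharp Photon-Number Threshold, Minimax Error and Probe Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optical detectors are usually calibrated with coherent states, and the data are interpreted in a truncated photon-number basis. This paper determines what such data can certify without a model of the detector. To learn the response to all inputs with at most $k$ photons, up to a fixed error, the number $N$ of pulses must satisfy $\ln N=4k+O(k^{1/3})$, and this is attained. The lower bound allows adaptive probes of unlimited energy. The minimax error is determined for all $k$ and $N$ up to a factor polynomial in $k$. If a fraction $1-\eta$ of the light is known to be lost, the cost of error $\varepsilon$ falls to $\mathrm{poly}(k)\,\varepsilon^{-2/(1-\eta)}$. On inputs of mean photon number at most $E$, the minimax error is $(1+o(1))\sqrt{E/\ln N}$. Squeezing the probe variance by a factor $s$ changes the threshold from $4k$ to $4sk$. The main tool is an interpolation inequality between the norm of an operator and the supremum of its $Q$ function, which also gives an explicit two-stage estimator.

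## I. Introduction

Experiments in quantum optics rely on knowing how a detector responds to nonclassical light. Detector tomography [1], [2] infers this response from known inputs. In the laboratory these inputs are almost always attenuated laser pulses [3]–[5], and optical channels are characterized in the same way [6]. Coherent states determine a detector uniquely, but the inversion is ill conditioned, and reconstructions use a photon-number cutoff, often together with smoothing.

Wang, Yokoyama, Dong, Petersen, Huntington and Yonezawa [7] gave a two-stage estimator for a $d$-dimensional detector with $n$ outcomes. Its mean squared error is $O(d^5n^2/N)$ for ideal probes. For coherent probes, they assumed that light above the cutoff can be recognized, reduced the error bound to an index of the probe set, and optimized that index heuristically. Zambrano, Ramos-Calderer and Kueng [8] later found the optimal non-adaptive sample complexity in finite dimension, with unrestricted probes. These results leave open how much can be learned from laser light, and how much of a reconstruction is supplied by the cutoff.

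The closest work on this question gives upper bounds. Yuan *et al.* [9] and Mikhalychev *et al.* [10] emulate nonclassical inputs by signed mixtures of coherent states. Pereira, Zhuang and Banchi [11] prove that channels which are close on low-energy coherent states are close on all inputs. Their general bound grows like $e^{k\ln k}$ in the cutoff $k$. To our knowledge, matching upper and lower bounds have not been available.

In this paper, we solve the minimax problem for arbitrary detectors on the full Fock space. The error on inputs with at most $k$ photons is governed by

$$\inf_{0\le\theta<1}\Big(\frac{1+\theta}{1-\theta}\Big)^{k}N^{-\theta/2},$$

and the worst-case error has a sharp transition at $k\approx\frac14\ln N$. For $N=10^{12}$ pulses, this is about seven photons. We also determine how a known loss, an energy constraint, or squeezing of the probes changes the answer, and we find the exponential growth rate of the optimal design index of [7].

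Several ingredients are borrowed. Linear inversion followed by a physical correction is the scheme of [7], [8]. Pairing a three-lines argument with a two-point lower bound follows work on population recovery and Poisson mixtures [12]–[14], and interpolation of analytic operator families is due to Stein [15]. The Gaussian suppression of large displacements underlies the lower bounds of [16], and Fourier cutoffs are standard in noisy homodyne tomography [17]. The new tool is the operator family of Lemma 1 and the inequality that it gives.

Section II formulates the problem. Section III proves the interpolation inequality and constructs the estimators. Section IV establishes the minimax results. Section V treats squeezed probes and the truncated model of [7], and Section VI concludes.

*Notation:* $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For a multi-index $j$, $|j|=\sum_l j_l$ and $j!=\prod_l j_l!$. For vectors, $u\cdot v=\sum_l u_lv_l$. Integrals over $\mathbb C^m$ use Lebesgue measure. With $L_j$ the Laguerre polynomial, $\ell_j(x)=e^{-x/2}L_j(x)$. Throughout,
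$$r=\frac{1-\theta}{1+\theta},\qquad 0\le\theta<1 .$$

## II. Preliminaries and Problem Formulation

### A. Coherent states and detectors

Let $\mathcal F$ be the Fock space of $m$ modes, with total photon number $\hat n$. The projector $\Pi_k$ onto at most $k$ photons has rank $d=\binom{k+m}{m}$. Write $|u)=e^{u\cdot a^\dagger}|0\rangle$, so that the coherent states are $|\alpha\rangle=e^{-|\alpha|^2/2}|\alpha)=D(\alpha)|0\rangle$. The $Q$ function of a bounded operator $A$ is $Q_A(\alpha)=\langle\alpha|A|\alpha\rangle$.

Normal ordering gives, for $|w|\le1$,
$$(u|D(x)w^{\hat n}D(x)|v)=\exp\{(1+w)(\bar u\cdot x-\bar x\cdot v-|x|^2)+w\,\bar u\cdot v\}.\tag{1}$$
For each number state,
$$\int D(x)|j\rangle\langle j|D(x)^\dagger\,dx=\pi^mI.\tag{2}$$
By (1), $r^{\hat n/2}D(\beta)r^{\hat n/2}=e^{-\theta|\beta|^2/2}D(c\beta)r^{\hat n}D(c\beta)$ with $c=\sqrt r/(1+r)$. Hence
$$\|r^{\hat n/2}D(\beta)r^{\hat n/2}\|=e^{-\theta|\beta|^2/2},\qquad \|\Pi_kD(\beta)\Pi_k\|\le r^{-k}e^{-\theta|\beta|^2/2}.\tag{3}$$
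The adjoint of the loss channel of transmissivity $\eta$ satisfies
$$\begin{aligned}\langle\alpha|\mathcal L_\eta^\dagger(A)|\alpha'\rangle&=\langle\sqrt{1-\eta}\,\alpha|\sqrt{1-\eta}\,\alpha'\rangle\,\langle\sqrt\eta\,\alpha|A|\sqrt\eta\,\alpha'\rangle,\\ \mathcal L_\eta^\dagger(D(\beta))&=e^{-(1-\eta)|\beta|^2/2}D(\sqrt\eta\,\beta).\end{aligned}\tag{4}$$

We also use the Poisson formula for a strip. Let $f$ be bounded and continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside. For $0<\theta<1$ and $t>0$,
$$f(\theta)=\int t^{\mathrm i\tau-\theta}f(\mathrm i\tau)\,\mu_0(d\tau)+\int t^{1+\mathrm i\tau-\theta}f(1+\mathrm i\tau)\,\mu_1(d\tau).\tag{5}$$
The densities of $\mu_0$ and $\mu_1$ are $\sin(\pi\theta)/[2(\cosh\pi\tau\mp\cos\pi\theta)]$. Their masses are $1-\theta$ and $\theta$, and $\int\tau^2d\mu_1=\theta(1-\theta^2)/3$.

### B. Problem formulation

A detector is a POVM $P=(P_1,\dots,P_n)$ on $\mathcal F$, with $n\ge2$. Put $P_S=\sum_{i\in S}P_i$. The largest total variation distance between the outputs of two detectors, over inputs with at most $k$ photons, is
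$$\Delta_k(P,P')=\max_S\|\Pi_k(P_S-P'_S)\Pi_k\| .$$

A *protocol* sends $N$ coherent states to the detector and returns a POVM $\hat P$. Each amplitude may depend on earlier outcomes and on private randomness, and there is no bound on its size. Randomization makes this include every mixture of coherent states.

**Problem 1.** For $0<\eta\le1$, determine
$$R_\eta(k,N)=\inf_{\text{protocols}}\ \sup_P\ \mathrm E\,\Delta_k(\hat P,P),$$
where the supremum is over all detectors $P_i=\mathcal L_\eta^\dagger(P'_i)$ with $P'$ an arbitrary POVM.

The case $R=R_1$ assumes nothing about the detector. The answer involves the function
$$\Phi_\eta(k,N)=\inf_{0\le\theta<1}r^{-k}N^{-(1-\eta+\eta\theta)/2}=N^{-(1-\eta)/2}\,\Phi(k,N^\eta),\qquad\Phi=\Phi_1,\tag{6}$$
defined for all real $N>0$. If $\ln N\le4k$, then $\Phi(k,N)=1$. Otherwise the infimum defining $\Phi$ is attained at $\theta=\sqrt{1-4k/\ln N}$.

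## III. Estimation Algorithm

### A. An interpolation inequality for the $Q$ function

Fix $0<\theta<1$. For $0\le\operatorname{Re}z\le1$, put
$$\nu=\sqrt{1-\theta^2},\qquad\kappa=z^2-\theta^2,\qquad\zeta=\frac{\nu}{1+z},\qquad h=\frac{\kappa}{(1+z)^2},$$
and define
$$F_A(z)=\zeta^{2m}\sum_{j\in\mathbb N_0^m}\frac{h^{|j|}}{j!}\;\zeta^{\hat n}a^jA\,(a^\dagger)^j\zeta^{\hat n}.\tag{7}$$
On the line $z=1+\mathrm i\tau$, $\tau\neq0$, also put
$$\omega=\frac{\nu^2}{\kappa},\qquad\xi=\frac{\nu}{\mathrm i\tau},\qquad K_\tau(\alpha)=\Big(\frac\omega\pi\Big)^me^{2\mathrm i|\alpha|^2/\tau}D(\xi\alpha)(-\omega)^{\hat n}D(\xi\alpha).\tag{8}$$
On this line $|\kappa|\ge|z|^2-\theta^2=\nu^2+\tau^2$. Therefore $|\omega|<1$, and
$$\varrho:=\frac{|\omega|}{(1-|\omega|)|\xi|^2}=\frac{\tau^2}{|\kappa|-\nu^2}\le1.\tag{9}$$

We allow $A$ to act on $\mathcal F\otimes\mathbb C^b$ for any finite $b$. In that case $Q_A(\alpha)$ is a $b\times b$ matrix, and $\|Q_A\|_\infty=\sup_\alpha\|Q_A(\alpha)\|$.

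**Lemma 1.** *The function $F_A$ is weakly continuous on the strip and holomorphic inside it. Moreover:*

(a) *$F_A(\theta)=r^m\,r^{\hat n/2}Ar^{\hat n/2}$.*

(b) *$\|F_A(z)\|\le\|A\|$ on the whole strip.*

(c) *For $\tau\ne0$, $F_A(1+\mathrm i\tau)=\int K_\tau(\alpha)\otimes Q_A(\alpha)\,d\alpha$ weakly, and $\|F_A(1+\mathrm i\tau)\|\le\varrho^m\|Q_A\|_\infty$.*

*Proof.* At $z=\theta$ we have $h=0$ and $\zeta=\sqrt r$, which gives (a).

For $\operatorname{Re}z\ge0$,
$$|h|+|\zeta|^2\le\frac{|z|^2+1}{|1+z|^2}\le1 .$$
Let $V_j=|\zeta|^m(|h|^{|j|}/j!)^{1/2}(a^\dagger)^j|\zeta|^{\hat n}$. The negative binomial series gives
$$\sum_jV_j^\dagger V_j=\Big(\frac{|\zeta|^2}{1-|h|}\Big)^{\hat n+m}\le I .$$
Now $F_A(z)=\sum_jc_j\,UV_j^\dagger AV_jU$, where $|c_j|=1$ and $U=(\zeta/|\zeta|)^{\hat n}$ is unitary. The Cauchy–Schwarz inequality proves (b), and shows that $A\mapsto F_A(z)$ is weak-$*$ continuous. Each Fock matrix element of (7) is a power of $\zeta$ times a power series in $h$ that converges for $|h|<1$. Together with (b), this proves continuity and holomorphy.

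For (c), use $1-\omega=(z^2-1)/\kappa$ and $\xi=\nu/(z-1)$ to check that
$$\xi(1-\omega)=\frac\zeta h,\qquad\omega=\frac{\zeta^2}h,\qquad\xi^2(1-\omega)+\frac{2\mathrm i}\tau=1-\frac1h .$$
Since $\xi$ is imaginary, the last identity gives $\operatorname{Re}(1/h)>1$, and (1) gives
$$(u|K_\tau(\alpha)|v)=\Big(\frac{\zeta^2}{\pi h}\Big)^m\exp\Big\{|\alpha|^2-\frac{(\bar\alpha-\zeta\bar u)\cdot(\alpha-\zeta v)}h\Big\}.$$
This function is integrable in $\alpha$. Both sides of the identity in (c), evaluated between $(u|$ and $|v)$, are therefore weak-$*$ continuous in $A$. It suffices to check the identity for $b=1$ and $A=|x)(y|$, since these operators span a weak-$*$ dense subspace. In that case $Q_A(\alpha)=\exp(-|\alpha|^2+\bar\alpha\cdot x+\bar y\cdot\alpha)$. The series (7) and the Gaussian integral both equal
$$\zeta^{2m}\exp(h\,\bar y\cdot x+\zeta\,\bar u\cdot x+\zeta\,\bar y\cdot v).$$

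Finally, expand $(-\omega)^{\hat n}$ in number states. For unit vectors $\psi,\phi$, Cauchy–Schwarz and (2) give
$$\int|\langle\psi|K_\tau(\alpha)\otimes Q_A(\alpha)|\phi\rangle|\,d\alpha\le\|Q_A\|_\infty\Big(\frac{|\omega|}\pi\Big)^m\sum_j|\omega|^{|j|}\Big(\frac\pi{|\xi|^2}\Big)^m=\varrho^m\|Q_A\|_\infty .$$
This proves the norm bound and extends the identity to all vectors. ∎

**Theorem 1.** *For every bounded $A$ on $\mathcal F\otimes\mathbb C^b$ and $0<\theta<1$,*
$$\big\|r^{\hat n/2}Ar^{\hat n/2}\big\|\le\Gamma\,\|A\|^{1-\theta}\,\|Q_A\|_\infty^\theta,\qquad\Gamma=\min\{r^{-1},6\}^m .\tag{10}$$
*Every displacement operator gives equality in (10) with $\Gamma$ replaced by $1$.*

*Proof.* We choose a bounded holomorphic weight $g$ on the strip such that
$$|g(\mathrm i\tau)|\le1,\qquad\varrho^m|g(1+\mathrm i\tau)|\le1,\qquad r^mg(\theta)\ge1/\Gamma.\tag{11}$$
If $r^{-1}\le6$, take $g=1$. Otherwise take $g(z)=[\sqrt2\,(2-\theta-z)]^{-m}$. The first condition is clear, and the third holds because $2\sqrt2(1+\theta)\le6$. For the second, note that on $z=1+\mathrm i\tau$,
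$$|\kappa|^2-\nu^4=\tau^2(2+2\theta^2+\tau^2),\qquad|z+\theta|^2\le2+2\theta^2+\tau^2 .$$
Hence
$$\varrho=\frac{|\kappa|+\nu^2}{2+2\theta^2+\tau^2}\le\frac{2|z-\theta||z+\theta|}{2+2\theta^2+\tau^2}\le\sqrt2\,|z-\theta|=\sqrt2\,|2-\theta-z| .$$
The three-lines theorem, applied to matrix elements of $gF_A$, gives (10). The equality statement follows from (3) and $|Q_{D(\beta)}|=e^{-|\beta|^2/2}$. ∎

**Corollary 1.** *Suppose that two channels $\Lambda,\Lambda'$ with input space $\mathcal F$ have outputs within trace distance $\delta>0$ on every coherent state. Then their outputs are within trace distance $6^m\Phi(k,\delta^{-2})$ on every input with at most $k$ photons, including inputs entangled with a reference.*

*Proof.* A finite-dimensional reference suffices. Apply (10) to $A=\frac12((\Lambda-\Lambda')^\dagger\otimes\mathrm{id})(B)$ with $\|B\|\le1$. Here $\|A\|\le1$ and $\|Q_A\|_\infty\le\delta$. Then use $\|r^{-\hat n/2}\Pi_k\|^2=r^{-k}$ and optimize $\theta$. ∎

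**Remark 1.** The hypothesis is stronger than that of [11], which uses only a bounded set of amplitudes. Under it, the conclusion is optimal up to the factor $4e^3\,6^m\sqrt k$. This is shown by the measurement channels built from $A_x$ in Section IV, with $x=2\ln(1/\delta)$, together with Lemma 5(a).

### B. The two stages

Let $\Pi'\le\Pi$ be photon-number cutoff projectors. A *design* consists of a random label $y$, a probe state $\sigma_y$, and a matrix $Z_y=\Pi'Z_y\Pi$.

**Step 1. Linear estimate.** Draw independent labels $y_1,\dots,y_N$ and record the outcomes $i_1,\dots,i_N$. Set
$$\hat E_i=\frac1N\sum_{l:\,i_l=i}Z_{y_l}.$$

**Step 2. Physical estimate.** Choose a POVM $\hat P$ on the range of $\Pi$ that minimizes the convex function $\max_S\|\Pi'\hat P_S-\hat E_S\|$. Extend each $\hat P_i$ by $I/n$ on the orthogonal complement.

**Lemma 2.** *Suppose that $\|Z_y\|_F\le V$, and that $\|\Pi'A\Pi-\mathrm E_y[\operatorname{Tr}(\sigma_yA)Z_y]\|\le B_0$ for every $A=P_S$. Then*
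$$\Big(\mathrm E\max_S\|\Pi'(\hat P_S-P_S)\Pi\|^2\Big)^{1/2}\le2\big(B_0+V\sqrt{n/N}\big).\tag{12}$$

*Proof.* Each pulse contributes to exactly one $\hat E_i$, so $\sum_i\mathrm E\|\hat E_i-\mathrm E\hat E_i\|_F^2\le V^2/N$. By Cauchy–Schwarz, the root mean square of $\max_S\|\hat E_S-\Pi'P_S\Pi\|$ is at most $B_0+V\sqrt{n/N}$. The POVM $(\Pi P_i\Pi)_i$ is feasible in Step 2, so that step at most doubles the error. ∎

A design can also be assembled entry by entry. Suppose that each entry $\langle p|A|q\rangle$ of the block is within $b_0$ of the integral of $\operatorname{Tr}(\sigma A)$ against a complex measure on probes, with total variation at most $v_0$. Choose an entry uniformly, and then sample a probe from the normalized modulus of its measure. With $d=\operatorname{rank}\Pi$, this gives
$$B_0=d\,b_0,\qquad V=d^2v_0.\tag{13}$$

### C. An explicit distribution of coherent probes

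Take $\Pi'=\Pi=\Pi_k$. Draw $\tau$ from $\mu_1/\theta$. Then draw $\alpha$ from the density
$$w_\tau(\alpha)=\frac{|\xi|^{2m}}{\pi^md}\operatorname{Tr}\big[\Pi_kD(\xi\alpha)\gamma D(\xi\alpha)^\dagger\big],\qquad\gamma=(1-|\omega|)^m|\omega|^{\hat n}.\tag{14}$$
It is normalized by (2), and it is even in $\alpha$. Expanding (8) in number states and applying Cauchy–Schwarz gives
$$\|\Pi_kK_\tau(\alpha)\Pi_k\|_1\le\varrho^md\,w_\tau(\alpha).$$
Send $|\alpha\rangle$ and, for a parameter $t>0$ and $z=1+\mathrm i\tau$, use
$$Z_{\tau,\alpha}=\frac{\theta\,t^{z-\theta}g(z)}{r^mg(\theta)}\cdot\frac{r^{-\hat n/2}\Pi_kK_\tau(\alpha)\Pi_kr^{-\hat n/2}}{w_\tau(\alpha)} .$$
Apply (5) to $gF_A$. The integral over the right boundary produces the mean of the estimator, and the integral over the left boundary produces its bias. Lemma 1 and (11) give
$$B_0=\Gamma r^{-k}(1-\theta)t^{-\theta},\qquad V=\Gamma r^{-k}\theta\,t^{1-\theta}d.\tag{15}$$

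**Remark 2.** These probes have moderate energy. Under (14), the mean of $|\xi\alpha|^2$ is $\operatorname{Tr}(\Pi_k\hat n)/d+\operatorname{Tr}(\gamma\hat n)+m$. Thus the conditional mean of $|\alpha|^2$ is at most $(k+m)\tau^2/\nu^2+m\varrho$. Averaging over $\tau$ bounds the mean photon number by $(k+4m)/3$, for every $N$.

### D. Entrywise estimation

Loss and energy constraints are easier to handle with a scalar version of the argument.

**Lemma 3.** *Let $0<\vartheta<1$, $t>0$, and $W=\exp\{\vartheta|\alpha-\alpha'|^2/[2(1-\vartheta)]\}$. There is a complex measure $\mathsf m$ on $\mathbb C^m$, of total variation at most $W\vartheta t^{1-\vartheta}$, such that every bounded $A$ on $\mathcal F$ satisfies*
$$\Big|\langle\alpha|A|\alpha'\rangle-\int Q_A\,d\mathsf m\Big|\le W(1-\vartheta)t^{-\vartheta}\|A\| .$$

*Proof.* Conjugation by a displacement translates $Q_A$, so we may assume $\alpha'=-\alpha$. With $y=(1-z)/(1-\vartheta)$, define the entire function
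$$f(z)=\exp\Big\{\Big(y^2-\frac{2y}{1-\vartheta}\Big)|\alpha|^2\Big\}\,(\bar y\alpha|A|-y\alpha).$$
On the strip, $0\le\operatorname{Re}y\le1/(1-\vartheta)$, and therefore
$$|f(z)|\le\|A\|\exp\Big\{2\operatorname{Re}y\Big(\operatorname{Re}y-\frac1{1-\vartheta}\Big)|\alpha|^2\Big\}\le\|A\| .$$
On $\operatorname{Re}z=1$, $f(z)$ is $Q_A(-y\alpha)$ times a phase independent of $A$. Finally, $f(\vartheta)=\langle\alpha|A|-\alpha\rangle/W$. Apply (5) at $\vartheta$. ∎

To pass to number states, let $|p|\le k$ with $k\ge1$, and put $\alpha_l=\sqrt{rp_l}\,e^{\mathrm i\varphi_l}$ with independent uniform phases. The bounds $j!\le e\sqrt j\,(j/e)^j$ and $e^{r-1}\ge r$ give
$$|p\rangle=c_p\,\mathrm E_\varphi\big[e^{-\mathrm ip\cdot\varphi}|\alpha\rangle\big],\qquad c_p^2=\frac{e^{r|p|}\,p!}{\prod_l(rp_l)^{p_l}}\le(e\sqrt k)^m\Big(\frac{e^{r-1}}r\Big)^k,\tag{16}$$
with the convention $0^0=1$.

## IV. Error Analysis

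### A. Detectors that are hard to distinguish

Given a Hermitian $A$ with $\|A\|\le1$, define
$$P^\pm=\Big(\frac{I\pm A}2,\ \frac{I\mp A}2,\ 0,\dots,0\Big).$$

**Lemma 4.** *Suppose that $|\operatorname{Tr}(\sigma A)|\le\delta\le1$ for every allowed probe $\sigma$. For any pseudometric $\Delta$, every protocol has expected error at least $\frac12\Delta(P^+,P^-)(1-\delta\sqrt N)$ on one of $P^\pm$.*

*Proof.* Conditionally on the past, the two outcome distributions have Hellinger affinity at least $\sqrt{1-\delta^2}$. By induction, the two transcript distributions have affinity at least $(1-\delta^2)^{N/2}$. Their total variation distance is thus at most $\delta\sqrt N$. The triangle inequality for $\Delta$ completes the usual two-point argument. ∎

Let $A_x$ be the average of $D(\sqrt x\,e^{\mathrm i\varphi},0,\dots,0)$ over $\varphi$. Then
$$A_x=\sum_j\ell_{j_1}(x)|j\rangle\langle j|,\qquad\|A_x\|\le1,\qquad\|Q_{A_x}\|_\infty\le e^{-x/2}.\tag{17}$$
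The resulting detectors are diagonal in photon number.

**Lemma 5.** (a) *For $x\ge0$ and $k\ge1$,*
$$\max_{j\le k}|\ell_j(x)|\ge\frac{\Phi(k,e^x)}{4e^3\sqrt k}.$$

(b) *If $k\to\infty$ and $(X-4k)/k^{1/3}\to x\in\mathbb R$, then $\|A_X\|\asymp k^{-1/3}$ and*
$$\frac{\|\Pi_kA_X\Pi_k\|}{\|A_X\|}\to G(x):=\frac{\sup_{u\ge2^{-4/3}x}|\mathrm{Ai}(u)|}{\sup_{u\in\mathbb R}|\mathrm{Ai}(u)|}.$$

*Proof.* (a) First suppose that $x\ge4k$. For $0<y\le k$, put
$$\theta_y=\sqrt{1-4y/x},\qquad\lambda_y=\frac{1+\theta_y}{1-\theta_y}=\frac x{4y}(1+\theta_y)^2 .$$
Then $\lambda_y$ is decreasing and $y(\lambda_y+2+\lambda_y^{-1})=x$. The numbers $b_j=(-1)^jL_j(x)$ satisfy
$$jb_j=(x-2j+1)b_{j-1}-(j-1)b_{j-2},\qquad b_0=1 .$$
We claim that $b_j/b_{j-1}\ge\lambda_j$ for $1\le j\le k$. For $j=1$ this is $x-1\ge\lambda_1$. The inductive step is
$$j\,\frac{b_j}{b_{j-1}}\ge x-2j+1-\frac{j-1}{\lambda_j}\ge j\lambda_j .$$

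Differentiating the minimum in (6) with respect to $k$ shows that
$$\ln\Phi(k,e^x)=-\frac x2+\int_0^k\ln\lambda_y\,dy .$$
Compare $\sum_{j=1}^k\ln\lambda_j$ with this integral. The term $-\ln y$ loses at most $\ln(e\sqrt k)$, by Stirling's bound. The decreasing term $2\ln(1+\theta_y)$ loses at most $\ln4$. Therefore
$$|\ell_k(x)|\ge\frac{\Phi(k,e^x)}{4e\sqrt k}.$$

If $x<4k$, take $j=\lfloor x/4\rfloor$. For $j\ge1$, apply the preceding bound with $\Phi(j,e^x)\ge e^{-2}\Phi(j,e^{4j})=e^{-2}$. For $j=0$, use $\ell_0(x)\ge e^{-2}$.

(b) We use two classical estimates. The Plancherel–Rotach formula [18, Theorem 8.22.8] states that, uniformly for bounded $u$,
$$(-1)^j(2j)^{1/3}\ell_j\big(4j+2+2(2j)^{1/3}u\big)\to\mathrm{Ai}(u).$$
With $J=4j+2$, the uniform estimates in [19, Lemma 1.5.3] state that
$$|\ell_j(X)|\le C\begin{cases}(XJ)^{-1/4},&1/J\le X\le J/2,\\ J^{-1/4}(J^{1/3}+|X-J|)^{-1/4},&J/2\le X\le3J/2,\\ e^{-cX},&X\ge3J/2,\end{cases}$$
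for absolute constants $C,c>0$.

Write $j=k+yk^{1/3}$. For $|y|\le Y$, the first estimate shows that $(2k)^{1/3}|\ell_j(X)|$ is uniformly approximated by $|\mathrm{Ai}(2^{-4/3}(x-4y))|$. For $|y|>Y$ and large $Y$, the second bounds it by $O(Y^{-1/4})$. Let $k\to\infty$ and then $Y\to\infty$. ∎

The maximum of $|\mathrm{Ai}|$ is attained at $u=-1.0187\ldots$, so $G(x)=1$ for $x\le-2.57$.

### B. The minimax error

**Theorem 2.** *Let $m,k,N\ge1$, $n\ge2$, $0<\eta\le1$, and $N'=N/(nd^2)$. Then*
$$\frac{\Phi_\eta(k,N)}{650\sqrt k}\le R_\eta(k,N)\le2d\,(e\sqrt k)^m\,\Phi_\eta(k,N').\tag{18}$$
*For $\eta=1$, the design (14) gives*
$$R(k,N)\le2\min\{6^m\Phi(k,N'),\ \Phi(k+m,N')\}.\tag{19}$$
*The upper bounds use non-adaptive probes. The lower bound holds for adaptive protocols, even if the detector is known to be diagonal in photon number.*

Since $\Phi_\eta(k,N')\le d\sqrt n\,\Phi_\eta(k,N)$, the two sides of (18) differ by a factor that is independent of $N$ and $\eta$. For fixed $m$, it is polynomial in $k$ and $n$.

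*Proof.* For the lower bound, take $x=\ln N$ and
$$A=\tfrac12\mathcal L_\eta^\dagger(A_x)=\tfrac12N^{-(1-\eta)/2}A_{\eta x}.$$
The detectors $P^\pm$ belong to the class in Problem 1. By (4) and (17), $|Q_A|\le1/(2\sqrt N)$. Also $\Delta_k(P^+,P^-)=\|\Pi_kA\Pi_k\|$. Lemma 4 gives
$$R_\eta(k,N)\ge\tfrac18N^{-(1-\eta)/2}\max_{j\le k}|\ell_j(\eta x)| .$$
Now use Lemma 5(a), (6), and $32e^3<650$.

For (19), insert (15) into (12) with $t=\sqrt{N'}$. The result is $2\Gamma r^{-k}N'^{-\theta/2}$. Optimize $\theta$.

For the upper bound in (18), fix $0<\theta<1$ and put $\vartheta=1-\eta+\eta\theta$. Let $A=\mathcal L_\eta^\dagger(A')$ with $\|A'\|\le1$. The function $Q_{A'}$ is observable, because $Q_{A'}(\beta)=Q_A(\beta/\sqrt\eta)$. Apply Lemma 3 to $\langle\sqrt\eta\,\alpha|A'|\sqrt\eta\,\alpha'\rangle$ and use (4). This represents $\langle\alpha|A|\alpha'\rangle$ as in Lemma 3, with $W$ replaced by
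$$\exp\Big\{\frac{|\alpha-\alpha'|^2}2\Big(\frac{\eta\vartheta}{1-\vartheta}-(1-\eta)\Big)\Big\}=\exp\Big\{\frac{\theta|\alpha-\alpha'|^2}{2(1-\theta)}\Big\}.$$
For the amplitudes in (16), $|\alpha-\alpha'|^2\le4rk$, so this factor is at most $e^{(1-r)k}$. Multiplying by $c_pc_q$ gives at most $H=(e\sqrt k)^mr^{-k}$. Thus (13) applies with
$$b_0=H(1-\vartheta)t^{-\vartheta},\qquad v_0=H\vartheta t^{1-\vartheta}.$$
With $t=\sqrt{N'}$, the bound (12) becomes $2dHN'^{-\vartheta/2}$. Optimize $\theta$. ∎

**Remark 3.** Fix $m$ and $n$. Theorem 2 has three immediate consequences.

1. For fixed $k$ and $\eta$, $R_\eta(k,N)\asymp(\ln N)^k/\sqrt N$. The logarithmic factor is the price of not knowing the detector above the cutoff.
2. For $\eta<1$, taking $\theta=0$ shows that $\mathrm{poly}(k)\,\varepsilon^{-2/(1-\eta)}$ pulses give error $\varepsilon$. This power of $\varepsilon$ is optimal uniformly in $k$, since the risk at $k=\lceil\frac\eta4\ln N\rceil$ is $N^{-(1-\eta)/2+o(1)}$. A known loss therefore removes the exponential cost.
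3. The squared error $\sum_i\|\Pi_k(\hat P_i-P_i)\Pi_k\|_F^2$ used in [7] lies between $\Delta_k^2/n$ and $4d\Delta_k^2$. The upper bound follows by averaging over random signs. By (12), its minimax expectation is $\Phi_\eta(k,N)^2$ up to polynomial factors in $k$.

### C. The sharp threshold

**Theorem 3.** *Fix $m$, $n$ and $x\in\mathbb R$. If $k\to\infty$ and $\ln N=4k+(x+o(1))k^{1/3}$, then*
$$\liminf R(k,N)\ge\tfrac12G(x),\qquad\limsup R(k,N)\le2e^{-x^{3/2}/6},$$
*where the second bound is for $x>0$.*

*Consequently, for fixed $0<\varepsilon<\frac12$, the least number $N_*$ of pulses with $R(k,N_*)\le\varepsilon$ satisfies*
$$\ln N_*=4k+O(k^{1/3}).$$
*As $\varepsilon\to0$, the lower and upper limits in $k$ of $(\ln N_*-4k)/k^{1/3}$ are both asymptotic to $(6\ln(1/\varepsilon))^{2/3}$.*

*Proof.* Put $X=\ln N+2\ln k$ and $A=A_X/\|A_X\|$. By (17) and Lemma 5(b),
$$\sqrt N\,\|Q_A\|_\infty\le\frac1{k\|A_X\|}\to0,\qquad\|\Pi_kA\Pi_k\|\to G(x).$$
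Lemma 4 gives the lower bound.

For the upper bound, take $\theta=\frac12\sqrt x\,k^{-1/3}$ in $\Phi(k+m,N')$. Since $\ln(1/r)=2\theta+\frac23\theta^3+O(\theta^5)$,
$$(k+m)\ln\frac1r-\frac\theta2\ln N'=\frac{x^{3/2}}{12}-\frac{x^{3/2}}4+o(1)=-\frac{x^{3/2}}6+o(1).$$
Apply (19).

The claims about $N_*$ follow because $R$ is nonincreasing in $N$, $G(x)=1$ for $x\le-2.57$, and $\ln G(x)\sim-x^{3/2}/6$ as $x\to\infty$. ∎

**Remark 4.** For two outcomes, the estimate $(I/2,I/2)$ has error at most $\frac12$ without any data. Thus, when $\ln N\le4k-2.57k^{1/3}$, the entire experiment asymptotically gives no worst-case improvement. The leading term $4k$ persists if $m=o(k)$ and $\ln n=o(k)$. Indeed, $\ln d=o(k)$ in (19), and the lower bound does not depend on $m$ or $n$.

### D. Error without a cutoff

Let $\Delta^E(P,P')$ be the largest output total variation distance over states with $\operatorname{Tr}(\rho\hat n)\le E$. Let $R^E(N)$ be the corresponding minimax risk, over all detectors, for coherent probes. The constraint applies to the states on which the estimate is judged. The probes remain unrestricted in energy.

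**Theorem 4.** *For fixed $m$, $n\ge2$ and $E>0$, as $N\to\infty$,*
$$R^E(N)=(1+o(1))\sqrt{\frac E{\ln N}} .$$

*Proof.* Write $L=\ln N$.

*Upper bound.* Fix $0<\epsilon<\frac12$, and put $K=\lfloor L^{3/4}\rfloor$ and $K'=\lfloor(1-2\epsilon)L\rfloor$. We estimate the rectangular block $\Pi_KP_S\Pi_{K'}$. Use (16) with $r=1$. For large $N$, all pairs of amplitudes satisfy
$$|\alpha-\alpha'|^2\le(\sqrt K+\sqrt{K'})^2\le(1-\epsilon)L .$$
Lemma 3, with $\vartheta=\epsilon/2$ and $t=\sqrt N$, then has $Wt^{-\vartheta}\le N^{-c}$ for some $c>0$. By (12) and (13), the quantity
$$e_N=\max_S\|\Pi_K(\hat P_S-P_S)\Pi_{K'}\|$$
has expectation at most $\mathrm{poly}(L)N^{-c}$.

Split a unit vector $\psi$ of mean photon number $\bar n$ into parts $\psi_1,\psi_2,\psi_3$, with photon numbers in $[0,K]$, $(K,K']$ and $(K',\infty)$. Markov's inequality gives $\|\psi_2+\psi_3\|^2\le\bar n/K$ and $\|\psi_3\|^2\le\bar n/K'$. By construction $\langle\psi_1|\hat P_S|\psi_3\rangle=0$, while
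$$|\langle\psi_1|P_S|\psi_3\rangle|=|\langle\psi_1|(P_S-I/2)|\psi_3\rangle|\le\tfrac12\|\psi_3\| .$$
It follows that
$$|\langle\psi|(\hat P_S-P_S)|\psi\rangle|\le3e_N+\sqrt{\bar n/K'}+\bar n/K .$$
The right side is concave in $\bar n$, so the bound extends to mixed states. Since $E/K=o(L^{-1/2})$, letting $\epsilon\to0$ proves the upper bound.

*Lower bound.* Work in the first mode, and let $b^2=L+\ln L$. In the position representation, $D(b)$ translates by $\sqrt2\,b$. Let $T$ project onto the interval $|x|<b/\sqrt2$, and set
$$A=D(b)T+TD(b)^\dagger .$$
This operator exchanges two disjoint intervals, so $\|A\|=1$. If $\psi_\alpha$ is a coherent wave function, then
$$|Q_A(\alpha)|\le2\int|\psi_\alpha(x+\sqrt2\,b)\,\psi_\alpha(x)|\,dx=2e^{-b^2/2}=o(N^{-1/2}).$$

Let $\psi$ be the normalization of $\sqrt{1-p}\,|0\rangle+\sqrt p\,|b\rangle$, where $p=E/b^2$ and $|b\rangle=D(b)|0\rangle$. Its mean photon number is at most $E$. The diagonal terms $Q_A(0)$ and $Q_A(b)$ are exponentially small, and $\langle0|A|b\rangle\to1$. Hence
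$$\Delta^E(P^+,P^-)\ge|\langle\psi|A|\psi\rangle|=(2+o(1))\sqrt E/b .$$
Lemma 4 completes the proof. ∎

## V. Optimization of the Probe States

### A. The benefit of squeezing

For $0<s\le1$, call a state $\sigma$ *$s$-limited* if
$$|\operatorname{Tr}(\sigma D(\beta))|\le e^{-s|\beta|^2/2}\quad\text{for all }\beta .$$
This class contains all mixtures of Gaussian states whose quadrature variances are at least $s$ times the vacuum variance. Let $R^{(s)}(k,N)$ be the minimax risk over all detectors when arbitrary adaptive $s$-limited probes are allowed, without an entangled reference.

**Theorem 5.** *Fix $m$, $n$, $s$ and $0<\epsilon<1$, and let $k\to\infty$.*

(a) *If $\ln N\le(1-\epsilon)4sk$, then $\liminf R^{(s)}(k,N)\ge\frac12$.*

(b) *If $\ln N\ge(1+\epsilon)4sk$, then $R^{(s)}(k,N)\le e^{-ck}$ for some $c>0$ and all large $k$. Non-adaptive displaced squeezed vacuum states achieve this.*

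Thus halving the squeezed variance doubles the photon number that a given $N$ can reach, to leading order.

*Proof.* (a) By monotonicity, assume $N=\lfloor e^{(1-\epsilon)4sk}\rfloor$. Put $X=(\ln N+2\ln k)/s$ and $A=A_X/\|A_X\|$. Apply Lemma 5(b) at the cutoff $k'=\lfloor X/4+X^{1/3}\rfloor$, which is at most $k$ for large $k$. This gives $\|\Pi_kA\Pi_k\|\to1$. Every allowed probe satisfies $\sqrt N\,|\operatorname{Tr}(\sigma A)|\le1/(k\|A_X\|)\to0$. Use Lemma 4.

(b) Squeeze each vacuum mode to variance factor $s$, and apply a Haar-random passive unitary $U$. The average state $\sigma$ has characteristic function
$$u(\beta)=e^{-s|\beta|^2/2}u_0(\beta),\qquad u_0(\beta)=\mathrm E_U\exp\{-\tfrac12(s^{-1}-s)|\operatorname{Im}U\beta|^2\}.$$
Each derivative of $u_0$ is bounded. Also $u_0(\beta)\ge c(1+|\beta|)^{-m}$, because $|\operatorname{Im}U\beta|\le1$ has probability at least of that order.

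Fix $Y=|q\rangle\langle p|$ with $|p|,|q|\le k$, and let $\chi(\beta)=\operatorname{Tr}(YD(\beta))$. Differentiating $\chi$ multiplies $Y$ by creation and annihilation operators. By (3), for fixed $\theta\in[0,1)$, each derivative of fixed order is therefore at most
$$\mathrm{poly}(k)\,r^{-k}e^{-\theta|\beta|^2/2}.\tag{20}$$

Put $b^2=(4+2\epsilon)k$. Let $\varphi$ be a smooth radial cutoff of fixed profile, equal to $1$ for $|\beta|\le b$ and to $0$ for $|\beta|\ge b+1$. Define $f$ by
$$\int f(\alpha)e^{\beta\cdot\bar\alpha-\bar\beta\cdot\alpha}\,d\alpha=\frac{\varphi(\beta)\chi(\beta)}{u(\beta)} .$$
The $L^1$ norm of $f$ is bounded by a constant times the $H^{m+1}$ norm of the right side. Taking $\theta=0$ in (20) gives
$$\int|f|\le\mathrm{poly}(k)\,e^{s(b+1)^2/2}\le\sqrt N\,e^{-s\epsilon k+O(\sqrt k)} .$$

The operator $Y'=\int f(\alpha)D(\alpha)\sigma D(\alpha)^\dagger d\alpha$ has characteristic function $\varphi\chi$. Choose a small fixed $\theta>0$ with $r^{-1}e^{-(2+\epsilon)\theta}<1$. By (20), each Schwartz seminorm of $(1-\varphi)\chi$ is exponentially small in $k$. The inverse Weyl transform maps Schwartz functions continuously into the trace class [20], so $\|Y-Y'\|_1$ is exponentially small as well. These estimates are uniform in $p,q$. Apply (13) and (12). ∎

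### B. The truncated model

We finally return to the setting of [7], with one mode and $d=k+1$. There the detector acts on the range of $\Pi_k$, and $I-\Pi_k$ is a separate, recognizable outcome. For probes $\alpha_1,\dots,\alpha_M$, with repetitions allowed, the $l$th row of $X_0$ lists the coordinates of $\Pi_k|\alpha_l\rangle\langle\alpha_l|\Pi_k$ in an orthonormal Hermitian basis. The error bound of [7] is proportional to the design index
$$\mathcal I=M\operatorname{Tr}[(X_0^TX_0)^{-1}].$$

**Theorem 6.** *For an absolute constant $C$, the infimum over all coherent designs satisfies*
$$\frac{9^k}d\le\inf\mathcal I\le Cd^{10}\,9^k .$$
*Moreover, every adaptive coherent-state protocol in this model has worst-case expected $\Delta_k$ error at least*
$$\frac14\min\Big\{1,\ \frac{2^k}{d\sqrt{8N}}\Big\}.$$

*Proof.* The quadratic form of $X_0^TX_0/M$ is $A\mapsto M^{-1}\sum_lQ_A(\alpha_l)^2$. The operator $A=\sum_{j\le k}\binom kj(-2)^j|j\rangle\langle j|$ has $Q_A(\alpha)=\ell_k(2|\alpha|^2)$, of modulus at most one. Hence $\mathcal I\ge\|A\|_F^2\ge9^k/d$.

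For the upper bound, consider the $d^2$ orthogonal functions $\langle p|D(\sqrt2\,\alpha)|q\rangle$ with $p,q\le k$. Normal ordering shows that each is the $Q$ function of an operator supported on the range of $\Pi_k$. Its nonzero entries have moduli
$$\Big[\binom pi2^{p-i}\binom qi2^{q-i}\Big]^{1/2},\qquad0\le i\le\min(p,q),$$
whose sum is at most $3^k$. These functions therefore form a basis of the $Q$ functions in the model. They have a common $L^2$ norm, and their $L^1$ norms are $O(d)$, by (3) with $\theta=0$ and $\theta=\frac12$. Expanding $Q_A$ in this basis gives
$$\|A\|_F\le Cd^3\,3^k\|Q_A\|_\infty .$$

The Kiefer–Wolfowitz theorem [21] supplies a finitely supported probability measure $\mathsf p$ with $\|Q_A\|_\infty^2\le d^2\int Q_A^2\,d\mathsf p$ for every Hermitian $A$ in the model. It applies because the rows tend to zero as $|\alpha|\to\infty$, so adding the zero row makes their set compact. Each of the $d^2$ eigenvalues of the inverse design matrix is then $O(d^8\,9^k)$. Approximating the weights by rationals proves the upper bound.

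For the last claim, take $A=\sum_{j\le k}\binom kj(-1)^j|j\rangle\langle j|$. Then $\|A\|\ge2^k/d$ and
$$Q_A(\alpha)^2=e^{-|\alpha|^2}\ell_k(|\alpha|^2)^2\le e^{-|\alpha|^2}\le Q_{\Pi_k}(\alpha).$$
Compare the detectors $\big(\frac12(\Pi_k\pm cA),\frac12(\Pi_k\mp cA),I-\Pi_k\big)$, with $c=\min\{1/\|A\|,1/\sqrt{8N}\}$. The Hellinger affinity in one round is at least $1-c^2Q_A^2/Q_{\Pi_k}\ge1-c^2$. The transcripts thus have total variation distance at most $c\sqrt{2N}\le\frac12$. The argument of Lemma 4 gives error at least $c\|A\|/4$. ∎

**Remark 5.** The ideal-probe assumption in [7] requires $\mathcal I=O(d^4)$. Theorem 6 shows that no choice of coherent states meets it as $d$ grows, and that no other estimator restores a polynomial cost.

## VI. Conclusion

We have determined the cost of detector tomography with laser light when no model of the detector is assumed. The threshold is $\ln N=4k+O(k^{1/3})$, the minimax error is known up to polynomial factors in $k$, and the energy-constrained error is known with its leading constant. A known loss makes the cost polynomial, while fixed squeezing reduces its exponent in proportion to the squeezed variance.

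These are worst-case statements. They are consistent with successful reconstructions at large photon numbers, but show that a guarantee in that regime must use information about the detector beyond the coherent-state data. The exact risk inside the $k^{1/3}$ window, the exact minimax exponent in the truncated model, and the threshold when the number of modes is comparable to $k$ remain open.
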